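\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbf{#1}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Reliable Distributed Clustering from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gandikota, Mazumdar, and Rawat showed that redundant data assignment yields a
$3(1+\delta)$-approximation for distributed $k$-median even when some machines
never answer. In this paper, we prove their theorem by summing one pointwise
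inequality. The proof needs no lemma and never estimates the cost of the summary
that the machines send. We also show that the constant is sharp, and give direct
proofs of their guarantees for subspace clustering and principal component
analysis.
\end{abstract}

\section{Introduction}

Clustering replaces a large collection of points by a few centers, chosen so that
the points lie close to them. When the data is spread over many compute nodes, a
classical method works in two levels. Every node clusters its own share, and a
coordinator clusters the local centers, weighting each by the number of points it
serves. This method and its constant-factor analysis go back to Guha et
al.~\cite{GMMO00} (see \cite{MPP19} for later developments).

Some nodes, called stragglers, may fail to report in time, and the coordinator
then knows nothing about their data. Storing each point on several nodes is an
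established remedy in gradient computation~\cite{TLDK17}. Gandikota, Mazumdar,
and Rawat~\cite{GMR20} brought it to clustering. They ask that the responding
nodes can be reweighted so that every point counts between $1$ and $1+\delta$
times, and they prove that the two-level method is then a
$3(1+\delta)$-approximation for $k$-median. We refer to this result,
\cite[Theorem~3]{GMR20}, as their main theorem. Bulusu et al.~\cite{BGMRV} later
extended the framework to Byzantine nodes.

The analyses in \cite{GMR20,MPP19} first establish a coreset-type statement: for
every set of centers, the cost of the summary is bounded above and below in terms
of the cost of the data. The two bounds are then applied to two different
solutions and chained together.

This paper removes that stage. We follow a single function, the extra distance
that a point travels to the returned centers compared with the optimal ones. Its
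weighted sum over the summary is at most zero, whatever the cost of the summary
may be, and one Lipschitz inequality carries this fact back to the data
(cf.~Section~\ref{subsec:kmeds}). The algorithm, the hypotheses, and the constant
are those of \cite{GMR20}. For completeness, we also prove their two other
approximation theorems, with smaller constants (cf.~Section~\ref{subsec:subspace}),
and recall their assignment matrix (cf.~Section~\ref{subsec:construction}). The
proof of the main theorem does not depend on those sections.

\section{Background}\label{sec:background}

This section fixes the notation, which follows \cite{GMR20}, and states the
question that we address.

\subsection{Distributed clustering}

Let $P=\{\p p_1,\dots,\p p_n\}\subset\R^d$, and let $d(\p x,C)$ be the Euclidean
distance from $\p x$ to a set $C$. The $k$-median cost of a set $C\subset\R^d$ of
$k$ centers, on a finite set $X$ with weights $w$, is
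\[
\cost(X,C,w)=\sum_{\p x\in X}w(\p x)\,d(\p x,C).
\]
We drop $w$ when all weights are $1$. Centers may lie anywhere in $\R^d$.

In \emph{$(r,k)$-subspace clustering}, $C$ is a union of $k$ linear or affine
subspaces of dimension $r$, and the distances in the cost are squared. The case of
one linear subspace is principal component analysis ($r$-PCA). For each problem,
$\OPT$ is the least cost on $P$. A solution is \emph{$\alpha$-approximate} for an
input if its cost is within a factor $\alpha$ of the least cost on that input.

\subsection{Coresets and clustering}

The following standard notion is needed only in Section~\ref{subsubsec:coresets}.

\begin{definition}[$\epsilon$-coreset]\label{def:coreset}
Let $0<\epsilon<1/3$. A weighted set $(S,w)$ is an $\epsilon$-coreset of $X$ if
$|\cost(S,C,w)-\cost(X,C)|\le\epsilon\,\cost(X,C)$ for every solution $C$.
\end{definition}

\subsection{Straggler-resilient distributed clustering}

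There are $s$ nodes, and node $i$ stores $P_i\subseteq P$. These subsets may
overlap. The coordinator hears only from a set $\calr\subseteq[s]$ of at least
$s-t$ nodes, and must find a good solution for all of $P$ from their summaries.
Our question concerns the analysis: \emph{can one bound the cost of the
coordinator's $k$-median solution without first proving that the summaries
approximate the cost of the data?} We show that one can, with no loss in the
constant.

\section{Main Results}

We first recall the condition on the data assignment. Section~\ref{subsec:kmeds}
then proves the main theorem, Section~\ref{subsec:subspace} treats squared
distances, and Section~\ref{subsec:construction} explains how the condition is
met.

\subsection{Straggler-resilient data assignment}\label{subsec:assignment}

The assignment matrix $A\in\{0,1\}^{s\times n}$ has $A_{i,j}=1$ exactly when
$\p p_j\in P_i$. Fix $\delta>0$.

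\begin{property}[Straggler resilience \cite{GMR20}]\label{prop:assignment}
Each $\calr\subseteq[s]$ with $|\calr|\ge s-t$ admits a recovery vector
$\p b=(b_i)_{i\in\calr}$ with $b_i\ge0$, such that the numbers
$a_j:=\sum_{i\in\calr}b_iA_{i,j}$ satisfy $1\le a_j\le1+\delta$ for all $j\in[n]$.
\end{property}

Throughout, $\calr$ is the set of nodes that actually respond, and $\p b$ is any
recovery vector for it. Since $a_j$ is the total weight of the surviving copies of
$\p p_j$, every function $f$ satisfies
\begin{equation}\label{eq:count}
\sum_{i\in\calr}b_i\sum_{\p p\in P_i}f(\p p)=\sum_{j\in[n]}a_jf(\p p_j).
\end{equation}

\subsection{Straggler-resilient distributed $k$-median}\label{subsec:kmeds}

Algorithm~\ref{alg:kmed} is the algorithm of \cite{GMR20}. Ties may be broken
arbitrarily.

\begin{algorithm}[h!]
\caption{Straggler-resilient distributed $k$-median \cite{GMR20}}\label{alg:kmed}
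\begin{algorithmic}[1]
\STATE Distribute $P$ by a matrix $A$ that has Property~\ref{prop:assignment}.
\STATE Node $i$ finds optimal $k$-median centers $Y_i$ for $P_i$, and assigns each
$\p p\in P_i$ to a nearest center $\p y_i(\p p)\in Y_i$. It reports $Y_i$ and the
cluster sizes.
\STATE The coordinator forms $Y=\bigcup_{i\in\calr}Y_i$, with weights
$w(\p y)=\sum_{i\in\calr}b_i\,|\{\p p\in P_i:\p y_i(\p p)=\p y\}|$.
\STATE It outputs optimal $k$-median centers $\widehat C$ for $(Y,w)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3]{GMR20}}]\label{thm:main}
If $C^*$ is an optimal $k$-median solution for $P$, then
\[
\cost(P,\widehat C)\le3(1+\delta)\,\cost(P,C^*).
\]
\end{theorem}

\begin{proof}
Put $g(\p x):=d(\p x,\widehat C)-d(\p x,C^*)$. The distance to a set is
$1$-Lipschitz by the triangle inequality, so $g$ is $2$-Lipschitz. Hence, for
$i\in\calr$ and $\p p\in P_i$,
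\begin{equation}\label{eq:one}
g(\p p)\le g(\p y_i(\p p))+2\,d(\p p,Y_i).
\end{equation}
Multiplying by $b_i$ and summing over all pairs $(i,\p p)$, as in
\eqref{eq:count}, gives
\[
\sum_j a_j\,g(\p p_j)
\le\sum_{\p y\in Y}w(\p y)\,g(\p y)+2\sum_{i\in\calr}b_i\,\cost(P_i,Y_i)
\overset{(i)}{\le}0+2\sum_j a_j\,d(\p p_j,C^*),
\]
where $(i)$ holds because $\widehat C$ is no worse than $C^*$ on $(Y,w)$, and
$Y_i$ is no worse than $C^*$ on $P_i$. That is,
$\sum_ja_j\,d(\p p_j,\widehat C)\le3\sum_ja_j\,d(\p p_j,C^*)$. Now use
$1\le a_j\le1+\delta$.
\end{proof}

\begin{remark}[Relation to earlier proofs]\label{rem:compare}
The proof in \cite{GMR20} rests on their Lemma~2, which states that for every $C$,
\begin{equation}\label{eq:old}
\cost(P,C)-\sum_{i\in\calr}b_i\,\cost(P_i,Y_i)
\le\cost(Y,C,w)\le2(1+\delta)\,\cost(P,C).
\end{equation}
Each side has its own derivation, and a third derivation combines them. Altogether,
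local optimality is used twice and the bounds on $a_j$ three times. The shortest
earlier treatment that we know is that of Mazzetto et al.~\cite[Lemma~2.4 and
Section~3.1]{MPP19}, for data without redundancy, which builds on Har-Peled and
Mazumdar~\cite{HM04}. It too proves a two-sided estimate for all $C$ and then
chains bounds at the output and at the optimum. The proof above has no counterpart
of \eqref{eq:old}. It makes one summation and uses each hypothesis once.

The elementary facts underneath are common to all three proofs: \eqref{eq:one}
comes from the triangle inequality, and both levels are compared with $C^*$, as in
\cite{GMMO00}. The count \eqref{eq:count} is the one behind
\cite[Lemma~1]{GMR20}. Working with a difference of two losses is customary in the
analysis of empirical risk minimization, and summaries are tested against
Lipschitz functions in \cite{CGS18}. Our contribution is the observation that,
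with these two devices, no estimate of the summary's cost is needed.
\end{remark}

\begin{remark}[Signed recovery vectors]\label{rem:signed}
The requirement $b_i\ge0$ is one of the differences from gradient coding noted in
\cite{GMR20}. Without it, both sides of \eqref{eq:old} can fail
(cf.~Appendix~\ref{app:kmeds}), but our proof needs only an absolute value. Let
$\p b$ be real with $1\le a_j\le1+\delta$, let
$\kappa=\max_j\sum_{i\in\calr}|b_i|A_{i,j}$, and let $\widehat C$ minimize the
signed objective $\cost(Y,\cdot,w)$. Summing
$b_i\,g(\p p)\le b_i\,g(\p y_i(\p p))+2|b_i|\,d(\p p,Y_i)$ gives
$\sum_ja_jg(\p p_j)\le2\sum_i|b_i|\,\cost(P_i,C^*)\le2\kappa\,\OPT$. Therefore
$\cost(P,\widehat C)\le(1+\delta+2\kappa)\,\OPT$.
\end{remark}

The next result, proved in Appendix~\ref{app:kmeds}, shows that a longer argument
could not improve the constant in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:tight}
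For every $\delta>0$ and $t\ge0$, there are datasets, assignment matrices with
Property~\ref{prop:assignment}, and recovery vectors for which
$\cost(P,\widehat C)/\OPT$ is arbitrarily close to $3(1+\delta)$. One can take
$k=d=1$.
\end{proposition}

\subsection{Straggler-resilient distributed $(r,k)$-subspace clustering}
\label{subsec:subspace}

In this subsection, costs are sums of squared distances. By \eqref{eq:count} with
$f=d^2(\cdot,C)$,
\begin{equation}\label{eq:sandwich}
\cost(P,C)\le\sum_{i\in\calr}b_i\,\cost(P_i,C)\le(1+\delta)\,\cost(P,C).
\end{equation}

\subsubsection{Subspace clustering from local coresets}\label{subsubsec:coresets}

In \cite[Algorithm~2]{GMR20}, node $i$ reports a $\delta$-coreset $(S_i,w_i)$ of
$P_i$, so that $\delta<1/3$. The coordinator outputs an $\alpha$-approximate
minimizer $\widehat C$ of $\sum_{i\in\calr}b_i\,\cost(S_i,\cdot,w_i)$. The factor
stated in \cite[Theorem~4]{GMR20} is $\alpha(1+8\delta)$.

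\begin{theorem}\label{thm:subspace}
This output satisfies $\cost(P,\widehat C)\le\alpha(1+5\delta)\,\OPT$.
\end{theorem}

\begin{proof}
With $C^*$ optimal for $P$,
\[
(1-\delta)\,\cost(P,\widehat C)
\overset{(i)}{\le}\sum_{i\in\calr}b_i\,\cost(S_i,\widehat C,w_i)
\le\alpha\sum_{i\in\calr}b_i\,\cost(S_i,C^*,w_i)
\overset{(ii)}{\le}\alpha(1+\delta)^2\,\OPT,
\]
where $(i)$ and $(ii)$ use Definition~\ref{def:coreset} and \eqref{eq:sandwich}.
Finally, $(1-\delta)(1+5\delta)-(1+\delta)^2=2\delta(1-3\delta)\ge0$.
\end{proof}

This is the chain of \cite{GMR20} without their intermediate $4\delta$-coreset.
Omitting it also avoids their last step, $(1+4\delta)/(1-4\delta)\le1+8\delta$,
which does not hold for $0<\delta<1/4$.

\subsubsection{PCA from truncated local decompositions}\label{subsubsec:pca}

View $P_i$ as a matrix whose rows are the points. Let
$\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $P_i^TP_i$, with
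orthonormal eigenvectors $\p v_1,\dots,\p v_d$; we suppress their dependence on
$i$. In \cite[Algorithm~3]{GMR20}, node $i$ reports the list $S_i$ of the vectors
$\sqrt{\lambda_h}\,\p v_h$ with $h\le\min\{r_1,d\}$. Here $r\ge1$ and
$r_1=r+\lceil r/\delta\rceil-1$, where we have rounded $r/\delta$ up. The
coordinator outputs an $r$-dimensional linear subspace $\widehat L$ that minimizes
$\sum_{i\in\calr}b_i\,\cost(S_i,\cdot)$.

The factor $1+4\delta$ in \cite[Theorem~5]{GMR20} is derived from the relaxed
coresets of Feldman et al.~\cite{FSS13}, which carry additive offsets. Following
the difference of two costs, as in Theorem~\ref{thm:main}, makes both the imported
result and the offsets unnecessary.

\begin{theorem}\label{thm:pca}
This output satisfies
$\cost(P,\widehat L)\le(1+r/r_1)(1+\delta)\,\OPT\le(1+3\delta)\,\OPT$.
\end{theorem}

\begin{proof}
Let $L^*$ be optimal for $P$, and put $G(X):=\cost(X,\widehat L)-\cost(X,L^*)$.
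The analogue of \eqref{eq:one} is
\begin{equation}\label{eq:pca}
G(P_i)\le G(S_i)+\frac r{r_1}\,\cost(P_i,L^*).
\end{equation}
To prove it, note that a linear subspace $L$ with orthogonal projector $\Pi$ has
\[
\cost(P_i,L)=\operatorname{tr}\big((I-\Pi)P_i^TP_i\big)
=\sum_h\lambda_h\,d^2(\p v_h,L),
\]
and that $\cost(S_i,L)$ is the part of this sum with $h\le r_1$. So \eqref{eq:pca}
is immediate if $r_1\ge d$. Otherwise, let $x_h:=1-d^2(\p v_h,L^*)$ be the squared
length of the projection of $\p v_h$ on $L^*$. These numbers lie in $[0,1]$ and
sum to $r$. With $u:=\sum_{h>r_1}x_h$ and $\lambda:=\lambda_{r_1+1}$,
\begin{align*}
G(P_i)-G(S_i)&\overset{(i)}{\le}\sum_{h>r_1}\lambda_hx_h\le\lambda u,\\
\cost(P_i,L^*)&\ge\lambda\sum_{h\le r_1}(1-x_h)=\lambda(r_1-r+u)
\overset{(ii)}{\ge}\frac{r_1}{r}\,\lambda u,
\end{align*}
where $(i)$ uses $d(\p v_h,\widehat L)\le1$ and $(ii)$ uses $u\le r\le r_1$. This
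proves \eqref{eq:pca}.

Now sum \eqref{eq:pca} with weights $b_i$. The choice of $\widehat L$ gives
$\sum_ib_i\,G(S_i)\le0$, and so
$\sum_ib_i\,\cost(P_i,\widehat L)\le(1+r/r_1)\sum_ib_i\,\cost(P_i,L^*)$. The first
claimed bound follows from \eqref{eq:sandwich}, and the second from
$r/r_1\le\min\{1,\delta\}$.
\end{proof}

The error $r/r_1$ is not new. Cohen et al.~\cite[Theorem~7]{CEMMP15} showed that
$\lceil r/\delta\rceil$ singular vectors suffice for error $\delta$, and the
numbers $x_h$ appear in the proof of their Lemma~5. Their argument passes through
the optimality of the truncated singular value decomposition, whereas ours
compares with $L^*$ directly.

\subsection{Construction of assignment matrix}\label{subsec:construction}

Our proofs use a recovery vector only for the set $\calr$ that occurs. They
therefore apply to the random model of \cite[Theorem~6]{GMR20}, whose argument we
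recall unchanged. Each node straggles independently with probability $p_t<1$. Put
\[
\gamma=\frac{\delta}{2+\delta},\qquad
\mu=\frac{6\ln(\sqrt2\,n)}{\gamma^2},\qquad
\ell=\frac{\mu}{1-p_t},
\]
and assume $\ell\le s$. Let each entry of $A$ be $1$ with probability $\ell/s$,
independently of the other entries and of the stragglers. The number $N_j$ of
surviving copies of $\p p_j$ is binomial with mean $\mu$, so the Chernoff bound
gives $\Pr\{|N_j-\mu|\ge\gamma\mu\}\le2e^{-\gamma^2\mu/3}=n^{-2}$. By a union
bound, with probability at least $1-1/n$ the choice $b_i=1/((1-\gamma)\mu)$ puts
every $a_j$ between $1$ and $(1+\gamma)/(1-\gamma)=1+\delta$.

\section{Conclusion and Future directions}

The $3(1+\delta)$ guarantee is the weighted sum of the inequalities
\eqref{eq:one}, and its constant is sharp. A smaller factor must therefore come
from a different algorithm, or from a more careful choice of the assignment and
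the recovery vector. Remark~\ref{rem:signed} raises a further question: can signed
recovery vectors with bounded $\kappa$ reduce the load on the nodes, while leaving
the coordinator with a problem that it can solve efficiently?

\appendix

\section{Missing proofs from Section~\ref{subsec:kmeds}}\label{app:kmeds}

Neither item in this appendix is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Example for Remark~\ref{rem:signed}]
Take $k=1$, $P=\{0,1,2\}\subset\R$, and $\beta>1+2\delta$. One node stores all of
$P$ and has coefficient $-\beta$. Three more nodes store one point each and have
coefficient $1+\beta$. Then every $a_j$ is $1$, while $w(0)=w(2)=1+\beta$ and
$w(1)=1-2\beta$. At $C=\{0\}$, the left inequality of \eqref{eq:old} reads
$3+2\beta\le3$. At $C=\{1\}$, the right one reads $2+2\beta\le4(1+\delta)$. Both
are false.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
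We first allow points to coincide. Let $m\ge1$ be an integer and
$z=\lfloor3(1+\delta)m\rfloor$. Place $m+1$ points at $1$ and $z$ points at $0$,
and order the latter cyclically. Form $z$ \emph{mixed} subsets, each made of all
the points at $1$ and one of the $z$ cyclic runs of $m$ points at $0$. Form also
one \emph{pure} subset, made of all the points at $0$. Store each subset on its
own $t+1$ nodes.

Given $\calr$, choose one responding node for each subset. Give it coefficient
$(1+\delta)/z$ if the subset is mixed, and $1-(1+\delta)m/z\ge0$ if it is pure.
All other coefficients are $0$. Each point at $0$ lies in $m$ mixed subsets, so it
has $a_j=1$. Each point at $1$ has $a_j=1+\delta$. Thus
Property~\ref{prop:assignment} holds.

Every mixed subset has the unique median $1$, and the pure subset has the unique
median $0$. Hence
\[
w(1)=(1+\delta)(2m+1)>2(1+\delta)m\ge z-(1+\delta)m=w(0),
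\]
and $\widehat C=\{1\}$. Its cost on $P$ is $z$, whereas $\OPT=m+1$. The ratio
$z/(m+1)$ tends to $3(1+\delta)$ as $m\to\infty$.

To make the points distinct, move each by at most $\eta<1/2$. On a line, an
interval that carries more than half of the weight contains every median. So each
local median stays within $\eta$ of its former position, and then so does
$\widehat C$. For fixed $m$, the ratio tends to $z/(m+1)$ as $\eta\to0$.
\end{proof}

\end{document}
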